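# Event-Triggered Desynchronisation of Fully Actuated Phase-Oscillator Networks from Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppressing synchrony with few control updates is a basic problem in neuromodulation. We study it for $N$ phase oscillators with arbitrary frequencies and Lipschitz coupling, each actuated through a nonvanishing Lipschitz gain of known sign. We construct an event-triggered controller that needs no further model data and drives the order parameter $R$ to zero from every initial state. It holds one scalar gain, which multiplies the continuously measured mean field, and its events respect any prescribed dwell time. During a bounded number of periods it also biases two oscillators. For $N\ge4$ and almost every frequency vector the bias is unnecessary, so the control is of pure mean-field type. Yang et al. (2026) obtained dwell times under an additional coupling inequality, without proving convergence of the triggered loop, and left heterogeneous mean-field control open.

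The gain $K$ may grow without bound, as it must in general, but the input power stays bounded. The accuracy is $|R|=O(K^{-1})$ for odd $N$ and $O(K^{-2/3})$ for even $N$. For $N\ge3$ no mean-field control has better worst-case exponents. If the whole input is held between updates, a uniform dwell time is compatible with any fixed accuracy, and with exact convergence when the frequencies are equal and the coupling inequality holds.

## 1. Introduction

Interacting oscillators readily fall into step. In the basal ganglia this tendency is linked to Parkinsonian symptoms [7], which has prompted the search for feedback that destroys collective rhythms. An implanted stimulator has little energy and bandwidth, so such feedback should be updated rarely and should need little knowledge of the network.

Known strategies include delayed [13], proportional [5] and adaptive [17] mean-field feedback. For identical, globally coupled oscillators, repulsive sine coupling is a gradient flow whose stable critical points have $R=0$ [14], and its limits are described by hyperbolic geometry [2, 3].

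The closest work is that of Yang, Zhang, Lamb, Voon, Schöll and Lin [16], who treat general networks subject to the coupling inequality (2.4) below. Their Theorem 3.1 uses continuously updated, model-dependent feedback, and its proof allows convergence to two-cluster states. Their Theorem 4.1 gives dwell times for equal frequencies. Their Theorem 4.2 admits unequal frequencies by keeping a continuously evaluated sign term in each input. Three difficulties remain:

1. Neither triggering theorem asserts that $R\to0$.
2. Inequality (2.4) already fails for sine coupling on a path with three nodes.
3. Mean-field control with unequal frequencies is explicitly left open.

We address all three with a new law for the gain, assuming as in [16] that every oscillator is actuated through a nonvanishing gain. The gain is normally raised at each event. When $|R|$ stalls, the controller spends one period on a *probe*, in which it either biases two oscillators or simply lowers the gain. A stall locates the state very near a saddle, and the probe moves the saddle by much more than the remaining uncertainty. The bias works for every network. Lowering the gain works under a splitting condition, which is generic for $N\ge4$.

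Several ingredients have precedents. Raising a gain until a tolerance is met comes from adaptive control [8, 11]. Perturbing a stalled gradient descent is a device of nonconvex optimisation, where the perturbation is random [6]. Switching between potentials to remove unwanted critical points is the idea of synergistic hybrid control [10, 12]; see [9] for hybrid global synchronisation. The relative threshold used to refresh held inputs follows Tabuada [15].

Section 2 fixes the setting. Section 3 studies the critical points of $|R|^2$ and introduces the control laws. Section 4 defines the events and proves convergence. Section 5 determines limits of mean-field control, and Section 6 concludes.

## 2. Problem formulation and preliminaries

For $N\ge2$ we consider the phase-reduced network
$$
\dot\theta_j=\omega_j+F_j(\theta)+b_j(\theta_j)u_j,\qquad F_j(\theta)=\sum_{l=1}^NA_{jl}\Gamma(\theta_l,\theta_j),\tag{2.1}
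$$
on the torus $\mathbb T^N$. We abbreviate it as $\dot\theta=f+Bu$, with $f=\omega+F$ and $B=\operatorname{diag}(b_j)$. The following is assumed throughout.

**Hypothesis 2.1.** The functions $\Gamma$ and $b_j$ are Lipschitz, and $0<b_{\min}\le b_j\le b_{\max}$.

A gain known to be negative is covered by changing the sign of $u_j$. The controller does not know $\omega$, $A$, $\Gamma$, $b_j$ or any bounds on them.

**Definition 2.2.** The order parameter is $R=re^{\mathrm i\psi}=\frac1N\sum_je^{\mathrm i\theta_j}$, and $Q=r^2$. The local mean fields $p_j,s_j\in\mathbb R$ are defined by $p_j+\mathrm is_j=Re^{-\mathrm i\theta_j}$.

We use the inner product $\langle x,y\rangle=\frac1N\sum_jx_jy_j$ and its norm. Then $\|s\|\le r$, $\sum_js_j=0$, and
$$
\dot Q=2\langle s,\dot\theta\rangle,\qquad \dot s=H\dot\theta,\qquad (Hx)_j=\frac1N\sum_l\cos(\theta_l-\theta_j)(x_l-x_j).\tag{2.2}
$$
The matrix $H=H(\theta)$ is symmetric, with $\|H\|\le2$ and $H\mathbf 1=0$.

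The objective is $R(t)\to0$. As in [16], a *mean-field control* has the form
$$
u_j=C(t)s_j+S(t)p_j,\tag{2.3}
$$
with locally integrable scalar gains shared by all oscillators. In its event-triggered version the gains are held between events, while $s_j$ and $p_j$ follow the state.

**Remark 2.3.** The theorems of [16] assume that, for some $M\ge0$,
$$
\langle s,F\rangle\le M\|s\|^2\quad\text{on }\mathbb T^N.\tag{2.4}
$$
This gives $\dot Q\le2MQ$ along $\dot\theta=F$, so that flow must preserve $\{R=0\}$. For sine coupling on the path $1$–$2$–$3$, the state $(0,2\pi/3,4\pi/3)$ has $R=0$, $F=(\sqrt3/2,0,-\sqrt3/2)$ and $\dot R\neq0$. Hence (2.4) fails for this network. We use (2.4) only in Theorem 4.4.

## 3. Critical points and control laws

The set where $s=0$ and $R\ne0$ is the disjoint union of the circles
$$
\Sigma_I=\{\theta:\ \theta_j=\psi\ (j\in I),\ \ \theta_j=\psi+\pi\ (j\notin I),\ \ \psi\in\mathbb T\},\qquad |I|>N/2.
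$$
On $\Sigma_I$ we have $r=\rho_I:=(2|I|-N)/N$. Let $0=q_0<q_1<\dots<q_\ell=1$ be the critical values of $Q$. Consecutive ones differ by at least $N^{-2}$. Put
$$
\alpha=\begin{cases}1,&N\text{ odd},\\ 2/3,&N\text{ even},\end{cases}\qquad D(q)=\min\{q^{1/\alpha},|q-q_1|,\dots,|q-q_\ell|\}.
$$

**Lemma 3.1.** *On $\mathbb T^N$,*
$$
\|s\|^2\ge D(Q)/(8N^2).\tag{3.1}
$$
*If $r>0$, let $I=\{j:p_j\ge0\}$, and let $\theta^*_j$ equal $\psi$ on $I$ and $\psi+\pi$ elsewhere. Then*
$$
\Big|r-\frac{2|I|-N}{N}\Big|\le\frac{\|s\|^2}{r^2},\qquad \|\theta-\theta^*\|\le\frac{\pi\|s\|}{2r}.\tag{3.2}
$$

*Proof.* We have $r=\frac1N\sum_j\cos(\theta_j-\psi)$ and $s_j=r\sin(\psi-\theta_j)$. So (3.2) follows from $1-|\cos x|\le\sin^2x$ and from $|x|\le\frac\pi2|\sin x|$ for $|x|\le\pi/2$.

In particular $\|s\|^2\ge r^2\operatorname{dist}(r,\mathcal L)$, where $\mathcal L=\{(2m-N)/N:0\le m\le N\}$. If $r\le1/(2N)$, this distance is at least $1/(2N)$ for odd $N$ and equals $r$ for even $N$. Both cases give (3.1).

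Let $r>1/(2N)$. If a nearest point of $\mathcal L$ is $\sqrt{q_i}$ with $i\ge1$, then $\|s\|^2\ge r^2|Q-q_i|/2$. Otherwise the nearest point is $0$, so $N$ is even and $\|s\|^2\ge r^3$. Again (3.1) follows. ∎

The instability of the circles is classical [4, 14]. We need the following precise form.

**Lemma 3.2.** *Let $U_I=\{x:\ x_j=0\text{ for }j\notin I,\ \sum_jx_j=0\}$. On $\Sigma_I$, the matrix $H$ acts as $-\rho_I$ on $U_I$ and is positive semidefinite on $U_I^\perp$.*

*Proof.* Let $\chi_j=1$ on $I$ and $\chi_j=-1$ elsewhere. Then $(Hx)_j=\chi_j(\langle\chi,x\rangle-\rho_Ix_j)$, which gives the first claim. A vector in $U_I^\perp$ is constant on $I$. After subtracting a multiple of $\mathbf1$ it vanishes on $I$, and then $\langle x,Hx\rangle=\langle\chi,x\rangle^2+\rho_I\|x\|^2$. ∎

On $\Sigma_I$ the matrix $L=-BH$ is self-adjoint for $\langle\cdot,B^{-1}\cdot\rangle$. By Sylvester's law it has exactly $|I|-1\ge1$ positive eigenvalues, and by compactness they are bounded away from zero. The spectral projection $\Pi$ onto the sum of their eigenspaces is therefore Lipschitz along $\Sigma_I$.

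**Definition 3.3.** The network is *splitting* if $\Pi f\neq0$ at every point of every $\Sigma_I$.

**Proposition 3.4.**

*(a) If $N\ge4$, then for any $A$, $\Gamma$ and $b_j$ the network is splitting for an open set of $\omega\in\mathbb R^N$ of full measure.*

*(b) If all $b_j$ equal one function $b$, then $\Pi f\ne0$ at $\theta^*\in\Sigma_I$ exactly when the numbers $f_j(\theta^*)$, $j\in I$, are not all equal.*

*Proof.* (a) Parametrise $\Sigma_I$ by $\psi$. The set of $\omega$ with $\Pi(\psi)(\omega+F(\psi))=0$ for some $\psi$ is closed. For $\psi$ near $\psi_0$, the map $1-\Pi(\psi)$ sends $\ker\Pi(\psi_0)$ onto $\ker\Pi(\psi)$. The set is thus covered by the images of finitely many locally Lipschitz maps
$$
(\psi,y)\mapsto(1-\Pi(\psi))y-F(\psi),\qquad y\in\ker\Pi(\psi_0).
$$
Their domains have dimension $N-|I|+2\le N-1$, because $|I|\ge3$. Hence the set is null.

(b) Here $B$ preserves $U_I$ and $U_I^\perp$, and $L=\rho_Ib(\psi)>0$ on $U_I$. Since $\dim U_I=|I|-1$, the map $\Pi$ is the orthogonal projection onto $U_I$. ∎

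Events $0=t_0<t_1<\cdots$ will divide time into *periods* $[t_k,t_{k+1})$. In period $k$ we apply
$$
u=-K_k\hat s+v_k,\tag{3.3}
$$
where $\hat s$ is either $s$ or a held sample of $s$. Each period is a descent or a probe. The probing rule, mean-field (M) or pinning (P), is fixed in advance.

| Period $k$ | $K_k$ | $v_k$ | $\mu_k$ |
|---|---|---|---|
| descent | $4^k$ | $0$ | $4^{-k}$ |
| probe, rule (M) | $2^k$ | $0$ | $2^{-k}$ |
| probe, rule (P) | $4^k$ | $2^kd$ | $2^{-k}$ |

The vector $d$ has entries $+1$ and $-1$ at the indices of the two largest $p_j(t_k)$, with ties broken by index, and is zero elsewhere. The number $\mu_k$ is used only in the analysis. In every case
$$
K_k\mu_k\ge1,\qquad 1+\|v_k\|\le2K_k\mu_k.\tag{3.4}
$$

## 4. Global desynchronisation with event-triggered control

Fix a dwell time $\tau>0$ and a continuous tolerance $\varepsilon:[0,\infty)\to[0,1]$. The trigger fires at
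$$
\bar t_{k+1}=\inf\{t\ge t_k+\tau:\ r(t)\ge\varepsilon(t-t_k)\},\qquad\inf\emptyset=\infty.\tag{4.1}
$$
Period $k\ge1$ is a probe if period $k-1$ was a descent and
$$
Q(t_k)>\frac1{2N^2},\qquad Q(t_{k-1})-Q(t_k)\le8^{-k}.\tag{4.2}
$$
All other periods are descents. We consider two implementations.

* **Held gain.** Here $\hat s=s$ and $t_{k+1}=\bar t_{k+1}$. Under rule (M) this is the mean-field control (2.3) with $C=-K_k$ and $S=0$.
* **Held input.** Here $\hat s=s(t')$, where $t'$ is the latest update time, so $u$ is piecewise constant. Put $\sigma_k=1/(k+2)$ and $h_k=\tau\sigma_k4^{-k}$. The first update is at time $0$. After an update at $t'$ in period $k$, the next occurs at the first $t\ge t'+h_k$ with $\|s(t)-\hat s\|\ge\sigma_k\|\hat s\|$ or $t\ge\bar t_{k+1}$. The event $t_{k+1}$ is the first update at or after $\bar t_{k+1}$.

Events are at least $\tau$ apart, and updates in period $k$ are at least $h_k$ apart. Thus Zeno behaviour is excluded and the solution is unique on $[0,\infty)$.

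Below, $c$ denotes positive constants that may change from line to line. These constants, and the threshold implicit in "large $k$", depend only on the network and on $\tau$.

**Theorem 4.1.** *Assume Hypothesis 2.1. Use rule (P), or use rule (M) and assume that the network is splitting. In either implementation there are $k_*$ and $c$ such that, from every initial state, no period with $k\ge k_*$ is a probe and*
$$
r(t)\le c\,4^{-\alpha k}\qquad\text{for all }k\text{ and all }t\ge t_k.\tag{4.3}
$$
*Moreover $\int_t^{t+\tau}\|u\|^2\le c$ for all $t$, and $|u_j|\le c$ if $N$ is odd. In particular:*

*(a) If $\varepsilon\equiv0$, then $r(t)\le c\,4^{-\alpha t/\tau}$.*

*(b) If $\varepsilon(t)=1/(1+t)$, then $R(t)\to0$, and $[0,t]$ contains at most $c\log(2+t)$ events.*

*(c) If $\varepsilon\equiv\varepsilon_0\in(0,1)$, there is a last event $t_n$. It satisfies $4^n\le c\,\varepsilon_0^{-1/\alpha}$, and $r(t)<\varepsilon_0$ for $t\ge t_n+\tau$. With held input, all updates are at least $c^{-1}\varepsilon_0^{1/\alpha}/\log(2/\varepsilon_0)$ apart.*

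The proof rests on two lemmas. Define the *level* of a state as the least $i\ge0$ with $Q\le q_i+1/(2N^2)$. The first lemma does not use splitting.

**Lemma 4.2.** *There are $\Lambda,\delta>0$ such that, for large $k$, the following hold on the closure of period $k$.*

*(i) If $D(q)\ge\Lambda\mu_k^2$ and $Q\le q$ at some time, then $Q\le q$ afterwards. In particular the level is nonincreasing.*

*(ii) If the level is constantly $i\ge1$, then*
$$
Q(t)\le q_i+\Lambda\mu_k^2\ \ (t\ge t_k+\tau/3),\qquad Q(t)\ge q_i-\Lambda\mu_k^2\ \ (t\le t_{k+1}-\tau/3).
$$
*If the level is constantly $0$, then $Q(t)\le(\Lambda\mu_k^2)^\alpha$ for $t\ge t_k+\tau/3$.*

*(iii) At both ends of any subinterval $[t^-,t^+]$ of length $\delta/K_k$,*
$$
\|s(t^\pm)\|^2\le c\max\{\mu_k^2,\ Q(t^-)-Q(t^+)\}.
$$

*Proof.* With held input, (2.2) and (3.4) give $\|\dot s\|\le cK_k(\|\hat s\|+\mu_k)$. Since $K_kh_k\le\tau\sigma_k$, we get $\|s-\hat s\|\le c\sigma_k(\|\hat s\|+\mu_k)$ within time $h_k$ of an update. From then until the next update, $\|s-\hat s\|\le\sigma_k\|\hat s\|$. As $\sigma_k\to0$, both implementations satisfy
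$$
\|s-\hat s\|\le c\sigma_k(\|s\|+\mu_k)\tag{4.4}
$$
for large $k$. Hence $\|\dot\theta+K_kBs\|\le cK_k(\sigma_k\|s\|+\mu_k)$, and Young's inequality yields
$$
\dot Q\le-b_{\min}K_k\|s\|^2+cK_k\mu_k^2,\qquad\|\dot\theta\|\le cK_k(\|s\|+\mu_k).\tag{4.5}
$$
So there is $\Lambda_0\ge1$ such that
$$
\|s\|\ge\Lambda_0\mu_k\quad\Longrightarrow\quad\dot Q\le-\tfrac12b_{\min}K_k\|s\|^2\ \text{ and }\ \|\dot s\|\le cK_k\|s\|.\tag{4.6}
$$

Put $\Lambda=32N^2\Lambda_0^2$. If $D(Q(t))\ge\Lambda\mu_k^2$, then (3.1) gives $\|s(t)\|\ge2\Lambda_0\mu_k$, so $Q$ is strictly decreasing near $t$. This proves the first part of (i). For large $k$ it applies to all the values $q_i+1/(2N^2)$, which gives the second part.

On a time interval where $D(Q)\ge\Lambda\mu_k^2$ we have $\dot Q\le-K_kD(Q)/c$. The length of such an interval is therefore at most
$$
\frac c{K_k}\int_{\{q\in[0,1]:\,D(q)\ge\Lambda\mu_k^2\}}\frac{dq}{D(q)}\le\frac{c\,\mu_k^{-2/3}}{K_k}\le c\,\mu_k^{1/3}<\frac\tau3.
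$$
Here the singularity $q^{-3/2}$, present for even $N$, contributes $O(\mu_k^{-2/3})$, and the others contribute $O(\log(1/\mu_k))$.

If an upper bound in (ii) failed at $t$, then by (i) it would fail on all of $[t_k,t]$. If the lower bound failed at $t$, then $Q\le q_i-\Lambda\mu_k^2$ on the rest of the period. Since the level is constant, either case gives $D(Q)\ge\Lambda\mu_k^2$ for a time at least $\tau/3$. This is impossible, so (ii) holds.

For (iii), we may assume $\|s\|>2\Lambda_0\mu_k$ at the end in question. By the second bound in (4.6), a small fixed $\delta$ ensures that $\|s\|$ stays above half of this end value on $[t^-,t^+]$. Integrating the first bound gives $Q(t^-)-Q(t^+)\ge b_{\min}\delta\|s(t^\pm)\|^2/8$. ∎

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, let $k$ be large and let period $k$ be a probe with $t_{k+1}<\infty$. Then the level at $t_{k+1}$ is lower than the level at $t_{k-1}$.*

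*Proof.* Suppose not. Then the level equals a constant $i$ on $[t_{k-1},t_{k+1}]$, and $i\ge1$ by (4.2).

*Step 1: the probe starts near a saddle.* Period $k-1$ is a descent. By Lemma 4.2(ii) and (4.2),
$$
Q\le q_i+\Lambda16^{1-k}\ \text{ on }[t_k-\delta/K_{k-1},t_k],\qquad Q(t_k)\ge q_i-\Lambda16^{1-k}-8^{-k}.
$$
Lemma 4.2(iii) gives $\|s(t_k)\|^2\le c\,8^{-k}$. By (3.2), the set $I=\{j:p_j(t_k)\ge0\}$ has $|I|>N/2$, and there is $\theta^*\in\Sigma_I$ with
$$
\|\theta(t_k)-\theta^*\|\le c\,8^{-k/2}=c\,2^{-k/2}\mu_k.\tag{4.7}
$$
Since $|I|\ge2$, the vector $d$ of rule (P) lies in $U_I$.

*Step 2: the gradient stays small.* We have $Q(t_k)\le q_i+\Lambda\mu_k^2$. Parts (i) and (ii) of Lemma 4.2 give $|Q-q_i|\le\Lambda\mu_k^2$ on $[t_k,t_k+2\tau/3]$. By part (iii), there is a constant $\Lambda_1$ with
$$
\|s\|\le\Lambda_1\mu_k\quad\text{on }[t_k,t_k+\tau/2].\tag{4.8}
$$

*Step 3: rescaling.* Fix $T>0$ and set
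$$
x(\zeta)=\frac{\theta(t_k+\zeta/K_k)-\theta^*}{\mu_k},\qquad0\le\zeta\le T.
$$
From now on $H$, $L$ and $\Pi$ are evaluated at $\theta^*$. The symbol $o(1)$ refers to $k\to\infty$ at fixed $T$, uniformly in $\zeta$ and in the solution.

By (4.7), $x(0)=o(1)$. By (4.5) and (4.8), $\|x'\|\le c$. Taylor's formula and (4.4) then show that both $s/\mu_k$ and $\hat s/\mu_k$ equal $Hx+o(1)$. The closed loop reads
$$
x'=\frac{f+Bv_k}{K_k\mu_k}-B\frac{\hat s}{\mu_k}=
\begin{cases}Lx+f(\theta^*)+o(1)&\text{under (M)},\\ -B(Hx-d)+o(1)&\text{under (P)},\end{cases}
$$
where in the second case $B$ is evaluated along the solution. Let $\bar x$ solve the same linear equation without the $o(1)$ term, with $\bar x(0)=0$. Gronwall's inequality gives $x=\bar x+o(1)$. So (4.8) implies
$$
\|H\bar x(T)\|\le\Lambda_1+o(1).\tag{4.9}
$$

*Step 4: growth.* Under (M) we have $L\bar x(T)=(e^{TL}-1)f(\theta^*)$. By splitting and compactness, $\|\Pi f(\theta^*)\|$ is bounded below, as are the positive eigenvalues of $L$. Applying $\Pi$ gives
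$$
\|H\bar x(T)\|\ge c^{-1}(e^{T/c}-1).\tag{4.10}
$$

Under (P), put $\xi=\bar x+d/\rho_I$ and $V=-\langle\xi,H\xi\rangle$. Lemma 3.2 gives $H\xi=H\bar x-d$, so $\xi'=-BH\xi$ and $V(0)=\|d\|^2/\rho_I$. Since $-\rho_I$ is the only negative eigenvalue of $H$, we have $\|H\xi\|^2\ge\rho_IV$. Therefore
$$
V'=2\langle BH\xi,H\xi\rangle\ge2b_{\min}\rho_IV,\qquad\text{and hence}\qquad\|H\xi(T)\|\ge\|d\|e^{b_{\min}\rho_IT}.
$$
As $\rho_I\ge1/N$ and $\|d\|^2=2/N$, this again gives (4.10).

The constant in (4.10) does not depend on $T$ or $k$. Choose $T$ so that its right side exceeds $\Lambda_1+1$. For large $k$ this contradicts (4.9). ∎

*Proof of Theorem 4.1.* Let $k$ be large, and suppose the level equals $i\ge1$ at both $t_k$ and $t_{k+4}<\infty$. By Lemma 4.3, periods $k+1$, $k+2$ and $k+3$ are descents. Lemma 4.2(ii), applied to periods $k+1$ and $k+3$, gives
$$
Q(t_{k+2})-Q(t_{k+3})\le2\Lambda16^{-k-1}\le8^{-k-3}.\tag{4.11}
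$$
By (4.2), period $k+3$ is then a probe, which is a contradiction.

So beyond a fixed index $k_0$, a positive level drops at least once in every four periods. For $k\ge k_0+4\ell$ the level at $t_k$ is $0$, and period $k$ is a descent. Lemma 4.2(ii) gives $Q(t_{k+1})\le(\Lambda16^{-k})^\alpha$, and by Lemma 4.2(i) this bound persists in all later periods. This proves (4.3) for $k\ge k_*:=k_0+4\ell+1$. For smaller $k$ it follows from $r\le1$.

For $k<k_*$ the input is bounded by a constant. For $k\ge k_*$ we have $\mu_k=1/K_k$, and $K_kQ\le c\,4^{(1-2\alpha)k}\le c$. Multiply the first inequality in (4.5) by $K_k$ and integrate. This gives $\int K_k^2\|s\|^2\le c$ on any subinterval of the period of length at most $\tau$. By (4.4), $\|u\|\le c(K_k\|s\|+1)$. A window of length $\tau$ meets at most two periods, so the power bound follows. For odd $N$, (4.3) gives $|u_j|=K_k|\hat s_j|\le c$.

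In case (a), $t_k\le k\tau+\sum_mh_m\le(k+1)\tau$, so the claim follows from (4.3).

For (b) and (c), note that $t_{k+1}<\infty$ implies
$$
\varepsilon(\bar t_{k+1}-t_k)\le r(\bar t_{k+1})\le c\,4^{-\alpha k}.
$$
In case (b) this gives $1+t_{k+1}\ge4^{\alpha k}/c$, which bounds the number of events. In case (c) it gives the bound on $4^n$, and all updates are at least $h_n$ apart. If there are infinitely many events, (4.3) gives $R\to0$. If $t_n$ is the last event, (4.1) gives $r(t)<\varepsilon(t-t_n)$ for $t\ge t_n+\tau$. This completes (b) and (c). ∎

With held input, the guaranteed spacing $h_k$ tends to zero if there are infinitely many events. This cannot happen in case (b) under the assumptions of [16, Theorem 4.1].

**Theorem 4.4.** *Assume Hypothesis 2.1, equal frequencies and (2.4). Use rule (P), held input and $\varepsilon(t)=1/(1+t)$. Then there is $n$, independent of the initial state, such that $t_{n+1}=\infty$. Thus the gain is at most $4^n$, all updates are at least $h_n$ apart, and $R(t)\to0$ from every initial state.*

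*Proof.* Since $\sum_js_j=0$, the function $\Phi=M\|s\|^2-\langle s,f\rangle$ is nonnegative. As $s$ is smooth and $f$ is Lipschitz, every $y\in\mathbb R^N$ satisfies
$$
0\le\Phi(\theta+y)\le\Phi(\theta)-\langle Hf,y\rangle+c(\|s\|^2+\|y\|^2),
$$
where $H$, $f$ and $s$ are evaluated at $\theta$. Taking $y=Hf/(2c)$ gives
$$
\|Hf\|^2\le c(\Phi+\|s\|^2).\tag{4.12}
$$

Let $k\ge k_*$ be large and put $K=4^k$. Let $t'$ be an update in period $k$, and put $\eta=s-\hat s$. Until the next update, $\dot\eta=Hf-KHB\hat s$. So (4.12) gives
$$
\|\dot\eta\|^2\le c(\Phi+K^2\|\hat s\|^2+\|\eta\|^2).
$$
Since $\eta(t')=0$, we have $\int_{t'}^t\|\eta\|^2\le h_k^2\int_{t'}^t\|\dot\eta\|^2$ for $t\le t'+h_k$. Absorbing the $\|\eta\|^2$ term yields
$$
\int_{t'}^t\|\eta\|^2\le c\sigma_k^2\int_{t'}^t\big(K^{-2}\Phi+\|\hat s\|^2\big).\tag{4.13}
$$
After $t'+h_k$ we have $\|\eta\|\le\sigma_k\|\hat s\|$, so (4.13) holds up to the next update.

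For large $K$,
$$
\tfrac12\dot Q=M\|\hat s+\eta\|^2-\Phi-K\langle\hat s+\eta,B\hat s\rangle\le-\Phi-\tfrac12b_{\min}K\|\hat s\|^2+cK\|\eta\|^2.
$$
By (4.3) and (3.1), $\|\hat s\|^2\ge Q(t')^{3/2}/(8N^2)$. Integrating and using (4.13), we obtain
$$
Q(t)\le Q(t')-\tfrac12b_{\min}K(t-t')\|\hat s\|^2\le Q(t')-2(t-t')Q(t')^{3/2}
$$
for large $k$. Convexity of $q\mapsto q^{-1/2}$ now gives $1/r(t)\ge1/r(t')+t-t'$, with $1/0=\infty$.

Apply this over successive updates, using $r(t_k)\le1/2$ from (4.3). It gives $r(t)\le1/(2+t-t_k)$ throughout the closed period, so the trigger (4.1) never fires. Convergence follows from Theorem 4.1(b). ∎

**Remark 4.5.** The switching in (4.2) is essential. If a closed-loop solution depends continuously on $(t,\theta(0))$, then $\theta(0)\mapsto\theta(t)$ is homotopic to the identity of $\mathbb T^N$ and hence is onto. So $\max_{\theta(0)}r(t)=1$ for every $t$. This is the usual topological obstruction [1]. No Lipschitz feedback and no preassigned gain schedule can achieve Theorem 4.1(a).

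**Remark 4.6.** Under rule (P), the estimates behind Theorem 4.1 use only that $f$ is bounded and $b_{\min}\le b_j\le b_{\max}$ along the solution. They therefore apply without phase reduction. For an oscillator with state $x_j$ and input field $g$, one may take $\theta_j=\vartheta_j(x_j)$ for any $C^1$ angle $\vartheta_j$. This requires the solution to remain in a compact set on which every $\nabla\vartheta_j\cdot g$ is positive, which must be checked separately.

**Remark 4.7.** We always have $\sum_ju_j=0$, so $\sum_j\dot\theta_j/b_j=\sum_jf_j/b_j$. If all $f_j$ are positive, the controller cannot bring the network to rest.

## 5. Limits of mean-field control

For identical Kuramoto oscillators, a majority cluster is a known obstruction to incoherence [2, 3]. For global coupling with arbitrary frequencies, rule (M) succeeds whenever any mean-field control does.

**Theorem 5.1.** *Assume Hypothesis 2.1, that all rows of $A$ are equal, and that all $b_j$ equal one function $b$. For any initial state and any $\tau>0$, the following are equivalent.*

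1. *No set of more than $N/2$ oscillators shares both its frequency and its initial phase.*
2. *Some mean-field control (2.3) achieves $R\to0$.*
3. *Rule (M) with held gain and $\varepsilon(t)=1/(1+t)$ achieves $R\to0$.*

*Proof.* Clearly 3 implies 2. Along a solution under (2.3), two oscillators of equal frequency solve the same scalar equation, whose Lipschitz constant is locally integrable in time. They therefore coincide either always or never. If 1 fails, a majority coincides for all time and $r\ge1/N$. Thus 2 implies 1.

Suppose that 3 fails. Then there are infinitely many events, and by Lemma 4.2(i) the level is eventually a constant $i$. We have $i\ge1$, since level $0$ gives $R\to0$ as in the proof of Theorem 4.1.

Lemma 4.2(ii) gives $|Q(t_k)-q_i|\le\Lambda4^{1-k}$ for all large $k$. Lemma 4.2(i) extends this bound to the whole of period $k$; for the lower bound, use the estimate at $t_{k+1}$. So $Q\to q_i$, and $s\to0$ by Lemma 4.2(iii). Hence $\theta(t)$ approaches a single circle $\Sigma_I$.

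By the calculation (4.11), probes recur, and from some time on none lowers the level. The proof of Lemma 4.3 uses splitting only on the circle containing $\theta^*$. So $\Pi f$ vanishes somewhere on $\Sigma_I$. There the $F_j$, $j\in I$, are equal, and Proposition 3.4(b) shows that the $\omega_j$, $j\in I$, are equal.

For $j,l\in I$, choose the lift of $z=\theta_j-\theta_l$ that tends to $0$. Then $|F_j-F_l|\le c|z|$, and
$$
b(\theta_j)s_j-b(\theta_l)s_l=b(\theta_j)(s_j-s_l)+\big(b(\theta_j)-b(\theta_l)\big)s_l=-\big(\rho_Ib(\theta_j)+o(1)\big)z.
$$
Thus $z\dot z\ge\big(K_k(\rho_Ib_{\min}-o(1))-c\big)z^2\ge0$ at late times. Since $z\to0$, it vanishes at late times and hence at all times. So 1 fails. ∎

Theorem 4.1(c) reaches accuracy $\varepsilon_0$ with gain $O(\varepsilon_0^{-1/\alpha})$. This order cannot be improved in general, even with continuous updates and full knowledge of the model.

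**Theorem 5.2.** *Consider the Kuramoto network $f=\omega+\kappa s$, $b_j=1$, under any control (2.3) with $|C|,|S|\le K$, where $K\ge1$. The following hold with $c$ depending only on the network.*

*(a) If some frequency occurs exactly once, then $\limsup_{t\to\infty}r(t)\ge K^{-1}/c$ from every initial state.*

*(b) Let $N\ge4$ be even and $\omega_1\ne\omega_2$. If the oscillators $j>N/2$ share their frequency and initial phase, then $\limsup_{t\to\infty}r(t)\ge K^{-2/3}/c$.*

*Proof.* (a) Otherwise, after shifting time, there are solutions with gain bounds $K^{(m)}\ge1$ such that $K^{(m)}\sup_{t\ge0}r\to0$. Along them
$$
|\dot\theta_j-\omega_j|\le(|\kappa|+2K^{(m)})r\to0.
$$
Let $\phi$ be a limit point of their initial states. Then $\sum_je^{\mathrm i(\phi_j+\omega_jt)}=0$ for all $t\ge0$. This contradicts the linear independence of distinct exponentials.

(b) The last $N/2$ oscillators keep a common phase $\phi(t)$, so
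$$
N\operatorname{Re}(Re^{-\mathrm i\phi})=\tfrac12\sum_{j\le N/2}|e^{\mathrm i\theta_j}+e^{\mathrm i\phi}|^2.
$$
Suppose $r\le\varepsilon_0<1/N$ at all late times. Then $|e^{\mathrm i\theta_1}-e^{\mathrm i\theta_2}|\le2\sqrt{N\varepsilon_0}<2$, so the lift of $\theta_1-\theta_2$ stays bounded. On the other hand,
$$
\dot\theta_1-\dot\theta_2=\omega_1-\omega_2+\operatorname{Im}\big[(\kappa+C+\mathrm iS)R(e^{-\mathrm i\theta_1}-e^{-\mathrm i\theta_2})\big].
$$
Boundedness forces $|\omega_1-\omega_2|\le2\sqrt N(|\kappa|+2K)\varepsilon_0^{3/2}$, which gives the claim. ∎

**Remark 5.3.** In both parts the frequencies can be chosen so that none is shared by more than $N/2$ oscillators. The network is then splitting by Proposition 3.4(b). So the exponent $\alpha$ is optimal for every $N\ge3$, in the worst case over splitting networks and initial states.

Part (a) also shows that bounded mean-field gains cannot give $R\to0$ in general. This applies to the leaky dynamic mean-field law of [16], whose gains are bounded.

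## 6. Conclusion

For phase networks satisfying Hypothesis 2.1, a held gain with any prescribed dwell time and a bounded number of probes gives $R\to0$ from every initial state. No coupling inequality or frequency bound is needed. For splitting networks the control can be purely of mean-field type, and its gain–accuracy exponent is optimal in the worst case for $N\ge3$.

Some restrictions remain. The results concern convergence to $\{R=0\}$ rather than Lyapunov stability, since mean-field control generally does not leave this set invariant. The constants depend on $N$. With held input, exact convergence together with a uniform dwell time is proved only under the assumptions of Theorem 4.4. Partial actuation and input gains that change sign are not covered.

## References

[1] S. P. Bhat and D. S. Bernstein, *A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon*, Systems Control Lett., 39 (2000).

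[2] B. Chen, J. R. Engelbrecht and R. Mirollo, *Hyperbolic geometry of Kuramoto oscillator networks*, J. Phys. A, 50 (2017).

[3] C. Ciobotaru, L. Hoessly, C. Mazza and X. Richard, *Mean field repulsive Kuramoto models: Phase locking and spatial signs*, arXiv:1803.02647.

[4] F. Dörfler and F. Bullo, *Exploring synchronization in complex oscillator networks*, arXiv:1209.1335.

[5] A. Franci, A. Chaillet, E. Panteley and F. Lamnabhi-Lagarrigue, *Desynchronization and inhibition of Kuramoto oscillators by scalar mean-field feedback*, Math. Control Signals Systems, 24 (2012).

[6] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, *How to escape saddle points efficiently*, Proc. ICML, 2017.

[7] C. Hammond, H. Bergman and P. Brown, *Pathological synchronization in Parkinson's disease: networks, models and treatments*, Trends Neurosci., 30 (2007).

[8] A. Ilchmann and E. P. Ryan, *Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise*, Automatica, 30 (1994).

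[9] S. Mariano, R. Bertollo, R. Postoyan and L. Zaccarian, *Hybrid coupling rules for leaderless heterogeneous oscillators: uniform global asymptotic and finite-time synchronization*, arXiv:2308.13155.

[10] C. G. Mayhew and A. R. Teel, *Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)*, IEEE Trans. Automat. Control, 58 (2013).

[11] D. E. Miller and E. J. Davison, *An adaptive controller which provides an arbitrarily good transient and steady-state response*, IEEE Trans. Automat. Control, 36 (1991).

[12] D. E. Ochoa and J. I. Poveda, *Model-free optimization on smooth compact manifolds: Overcoming topological obstructions using zeroth-order hybrid dynamics*, arXiv:2212.03321.

[13] M. G. Rosenblum and A. S. Pikovsky, *Controlling synchronization in an ensemble of globally coupled oscillators*, Phys. Rev. Lett., 92 (2004), 114102.

[14] R. Sepulchre, D. A. Paley and N. E. Leonard, *Stabilization of planar collective motion: All-to-all communication*, IEEE Trans. Automat. Control, 52 (2007).

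[15] P. Tabuada, *Event-triggered real-time scheduling of stabilizing control tasks*, IEEE Trans. Automat. Control, 52 (2007).

[16] L. Yang, J. Zhang, J. Lamb, V. Voon, E. Schöll and W. Lin, *Event-triggered stabilisation of desynchronisation in networked oscillatory systems*, arXiv:2608.14907 (2026).

[17] S. Zhou, P. Ji, Q. Zhou, J. Feng, J. Kurths and W. Lin, *Adaptive elimination of synchronization in coupled oscillator*, New J. Phys., 19 (2017), 083004.
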